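# Tight Bounds for Ballot Truncation in Instant Runoff Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

The winner of an instant runoff voting (IRV) election can depend on the *ballot length*, the number of ranking slots offered to voters. Tomlinson, Ugander, and Kleinberg showed that with $k>3$ candidates, every feasible sequence of winners over ballot lengths is produced by some profile of $2k^2-2k$ partial ballots. They conjectured that the same sequences occur when every voter ranks every candidate. We prove this conjecture for all $k\ge3$ using only $2k^2-3k$ voters. If tie-breaking may not affect any winner, this many voters are necessary for $k-1$ distinct winners, which corrects their lower bound of $2k^2-2k$. Under two stricter restrictions on ties, we give full-ballot constructions that also meet the lower bounds exactly. Finally, we consider single-peaked, single-crossing, and 1-Euclidean profiles, with partial ballots allowed and no ties that affect a winner. In each class, the maximum number of distinct winners is $k-\sqrt{2k}+O(1)$. For single-peaked profiles, the previous bounds were $\Omega(\sqrt k)$ and $k-2$.

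## Introduction

In instant runoff voting (IRV), voters rank the candidates and the count proceeds in rounds. Each round removes the candidate with the least support and passes their ballots to the next remaining choice. A jurisdiction that adopts IRV must decide how many candidates a voter may rank. Minneapolis chose three and New York City chose five, while other places set no limit. This parameter is called the *ballot length*.

Tomlinson, Ugander, and Kleinberg (2023), henceforth TUK, showed how much can depend on it. The first $h$ candidates eliminated without a limit cannot win at length $h$, and TUK's main theorem says that this is the only constraint. Every sequence of winners that respects it arises from some fixed set of preferences. In particular, $k-1$ of the $k$ candidates can each win at some length.

Their construction needs voters who stop ranking at carefully chosen points, so that unwanted votes leave the count. TUK asked whether every feasible sequence still occurs when all voters hold full rankings. They also asked how many winners are possible when preferences have one-dimensional structure.

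**Overview of Results.** We show that full rankings produce every feasible winner sequence, and that they do so with no more voters than partial rankings need in the worst case. The number of voters depends on which ties are allowed:

| Ties allowed | TUK's construction ($k>3$) | This paper ($k\ge3$) |
|---|---|---|
| Those affecting no winner | $2k^2-2k$ partial ballots | $2k^2-3k$ full ballots |
| Those not for last place | $(2k^3-5k^2+3k)/2$ partial ballots | $(k^3-3k)/2$ full ballots |
| None | $(2k^3-5k^2+3k)/2$ partial ballots | $(2k^3-5k^2+3k)/2$ full ballots |

Each number in the last column is the exact minimum for $k-1$ distinct winners, even among profiles with partial ballots. The first is smaller than the lower bound stated by TUK. We identify the step of their proof that fails and give a 20-voter counterexample. In the last row, we can prescribe the entire elimination order at every length, subject to the same necessary constraint.

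We then determine the maximum number of winners, up to an additive constant, for single-peaked, single-crossing, and 1-Euclidean profiles. With partial ballots allowed and no ties that affect a winner, all three maxima lie strictly between $k-\sqrt{2k}-\frac12$ and $k-\sqrt{2k}+\frac{11}2$.

## Related work

One line of research concerns voters who shorten their rankings by choice. It includes work on the indeterminacy of outcomes (Saari and Van Newenhizen 1988) and on the possible winners of an incomplete profile (Konczak and Lang 2005). Limits imposed on all voters were studied through simulation and election data by Ayadi et al. (2019) and by Kilgour, Grégoire, and Foley (2020). Dickerson, Martin, and McCune (2023) examined 1171 real elections and found at most three winners across ballot lengths. Interactive elicitation, an alternative to a fixed ballot length, is analyzed by de Panafieu, Durand, and Lang (2026).

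The closest work is TUK, and we know of no later improvement on its worst-case results. For full ballots, TUK control the winners at roughly the first $k/2$ lengths by using half of the candidates as fillers. By linear programming, they also found full-ballot profiles with $k-1$ winners for $4\le k\le10$. These meet their bound of $(k^3-3k)/2$ voters for $k=5,6,7$. For $k\ge5$, they proved that single-peaked and single-crossing profiles have at most $k-2$ winners. They constructed single-peaked profiles of partial ballots with about $\sqrt{2k}$ winners, and gave no nontrivial construction for the other two classes.

We build on several of their ideas. Our voter lower bounds follow their counting arguments. Ballots that begin $(i,1,\dots,i-1,j)$, which freeze the count when truncated, come from their Theorem 2. Our 1-Euclidean construction uses blocks of growing size, as in their Theorem 5. It also uses candidates who survive on small transfers and then decide the winner, as in their Theorem 9. Theorem numbers refer to their extended version.

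## Preliminaries

There are $k\ge3$ candidates and $n\ge1$ voters, and $[h]$ denotes $\{1,\dots,h\}$. A *ballot* is a nonempty list of distinct candidates. It is *full* if it lists all of them and *partial* otherwise. A *profile* consists of one ballot per voter.

In each round of IRV, a ballot counts for its highest remaining candidate, and is *exhausted* if it has none. A candidate with the smallest tally is eliminated, and the last one remaining wins. The *length-$h$ count* runs IRV on the first $h$ entries of each ballot. Length $k-1$ gives the same result as no truncation, so we take $h\in[k-1]$. A *truncation winner* is a candidate who wins at some length.

We use TUK's three increasingly strict conditions on ties. A profile is

- *consequential-tie-free* if the winner at each length is independent of tie-breaking;
- *elimination-tie-free* if no round at any length has a tie for last place;
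- *tie-free* if no round at any length has two equal tallies.

The first $h$ rounds of IRV never look past position $h$ of a ballot. Under the same tie-breaks, the length-$h$ count and the untruncated count therefore share their first $h$ eliminations. If candidates are labeled $1,\dots,k$ in untruncated elimination order, the winner $w_h$ at length $h$ must lie in $\{h+1,\dots,k\}$. A sequence $w_1,\dots,w_{k-1}$ with this property is *feasible*.

## Worst-case analysis of ballot truncation

We begin with the number of voters needed for $k-1$ truncation winners. The proof is TUK's argument with one constraint removed.

**Theorem 1.** *For $k\ge3$, a consequential-tie-free profile with $k-1$ truncation winners has at least $2k^2-3k$ voters, whether its ballots are full or partial.*

*Proof.* Fix any run of the untruncated count and label the candidates in its elimination order. The winners $w_h>h$ are distinct, so downward induction gives $w_h=h+1$. The winners thus determine the elimination order. Hence the untruncated count has no tie for last place.

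Let $x_j$ and $y_j$ be the tallies of $j$ in its first and second rounds. Candidate 2 is the unique plurality winner and is strictly last in round 2. So for $j\ge3$ we have $x_1<x_j<x_2\le y_2<y_j$. All votes gained between the two rounds come from candidate 1, so

$$x_1\ \ge\ \sum_{j=3}^k (y_j-x_2)+\sum_{j=3}^k(x_2-x_j). \tag{1}$$

Every term is positive, so $x_1\ge2(k-2)$. Also,

$$n=kx_1+\sum_{j=2}^k(x_j-x_1). \tag{2}$$

The term for $j=2$ is at least 2 and the others are at least 1. Thus $n\ge2k(k-2)+k$. ∎

For $k>3$, Theorem 1 of TUK states the larger bound $2k^2-2k$. Its proof requires the length-2 winner to lead immediately after the first elimination. This is not necessary, because the second candidate eliminated can still transfer votes at length 2. The following profile has $k=4$ and 20 voters, where their bound would require 24.

| Voters | 2 | 2 | 1 | 1 | 4 | 1 | 4 | 5 |
|---|---|---|---|---|---|---|---|---|
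| 1st choice | 1 | 1 | 2 | 2 | 2 | 3 | 3 | 4 |
| 2nd choice | 3 | 4 | 3 | 1 | 1 | 1 | 1 | 1 |
| 3rd choice | 2 | 2 | 1 | 3 | 4 | 4 | 2 | 2 |
| 4th choice | 4 | 3 | 4 | 4 | 3 | 2 | 4 | 3 |

The first-round tallies are $4,6,5,5$, so candidate 2 wins at length 1. At greater lengths, eliminating candidate 1 leaves tallies $6,7,7$, and candidate 2 goes next. Candidate 3 then wins 8–7 at length 2, while candidate 4 wins 11–9 at length 3.

Our main result attains the bound of Theorem 1 for every $k$, with full ballots and any feasible winner sequence.

**Theorem 2.** *Let $k\ge3$ and let $w_1,\dots,w_{k-1}$ be feasible. There is a consequential-tie-free profile of exactly $2k^2-3k$ full ballots whose unique untruncated elimination order is $1,\dots,k$ and whose winner at each length $h$ is $w_h$.*

We first describe how to turn a table of tallies into full ballots. A *schedule* is a collection of nonnegative integers $t_h(j)$, for $1\le h\le j\le k$, such that

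- $\sum_{j\ge h}t_h(j)=n$ for every $h$;
- $t_h(h)<t_h(j)$ whenever $h<j$;
- $\delta_h(j):=t_{h+1}(j)-t_h(j)\ge0$ whenever $h<j$.

These conditions imply $\sum_{j>h}\delta_h(j)=t_h(h)$.

Place $t_1(j)$ voters in pile $j$, which we call their *home*. For $h=1,\dots,k-1$ in turn, empty pile $h$ by moving $\delta_h(j)$ of its voters to each pile $j>h$. Each voter visits a sequence of piles $i_1<i_2<\dots<i_s=k$. Their *standard ballot* is the full ranking

$$(\,i_1,\ 1,\dots,i_1-1,\quad i_2,\ i_1+1,\dots,i_2-1,\quad\dots,\quad i_s,\ i_{s-1}+1,\dots,i_s-1\,).$$

Every voter casts their standard ballot, apart from two kinds of *special* voters.

- An *early voter from $i$ to $j$*, where $2\le i<j$, has home $i$ and moves next to pile $j$. They swap positions $i$ and $i+1$ of their standard ballot, which hold $i-1$ and $j$.
- A *backward voter with home $j$ and depth $p$*, where $2\le p\le j-2$, moves candidate $j-1$ up from position $j$ to position $p$.

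We are free to choose which voters move to which pile. So any collection of special voters can be arranged, provided that at most $\delta_i(j)$ are early voters from $i$ to $j$, and at most $t_1(i)$ have home $i$.

**Lemma 1.** *In such a profile, the length-$h$ count behaves as follows.*

1. *For $i\le h$, the tallies in round $i$ are $t_i$. Hence $1,\dots,h$ are eliminated in order, with no tie for last place.*
2. *Just after $h$ is eliminated, each $j>h$ has $t_h(j)$ votes plus the number of early voters from $h$ to $j$.*
3. *After that, there is only one kind of transfer. If $j$ is eliminated while $j-1$ remains, the backward voters with home $j$ and depth at most $h$ move to $j-1$.*

*Proof.* Fix a voter. Let $\rho_i$ be the first pile on their route that is at least $i$, and let $S_i$ be the set of their top $i$ candidates. Exactly $t_i(j)$ voters have $\rho_i=j$. From the definition of the ballots,

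$$S_i=[i-1]\cup\{\rho_i\},$$

with two exceptions:

- an early voter from $i$ to $j$ has $S_i=[i-2]\cup\{i,j\}$;
- a backward voter with home $j$ and depth $p$ has $S_i=[i-2]\cup\{j-1,j\}$ for $p\le i<j$.

In both exceptions, $\rho_i$ is the voter's home and is ranked first. So in every case, the voter's highest candidate outside $[i-1]$ is $\rho_i$, and it appears in the top $i$ positions. Part 1 follows by induction on $i$.

If $S_h$ is not an exception, it contains no candidate outside $[h-1]$ other than $\rho_h$. The truncated ballot therefore never transfers from round $h$ on. An early voter from $h$ to $j$ transfers to $j$ when $h$ is eliminated, and has no further choice. A backward voter with home $j>h$ and depth at most $h$ stays with $j$, and can then transfer only to $j-1$. This proves parts 2 and 3. ∎

Taking $h=k-1$ shows that the untruncated elimination order of any such profile is $1,\dots,k$.

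*Proof of Theorem 2.* Let $n=2k^2-3k$. For $h\in[k]$, let $m_h=k-h+1$ and write

$$n+1=q_hm_h+r_h,\qquad 0\le r_h<m_h.$$

Since $n+1=k(2k-3)+1=(k-1)(2k-1)$, we have $q_1=2k-3$, $r_1=1$, and $q_2=2k-1$. For $2\le h\le k-1$,

$$q_{h+1}=q_h+\left\lfloor\frac{q_h+r_h}{m_h-1}\right\rfloor\qquad\text{and}\qquad q_h\ge2k-1>2(m_h-1).$$

Therefore

$$q_{h+1}\ge q_h+2\ \text{ for all } h\in[k-1],\qquad q_{h+1}\ge q_h+3\ \text{ if } h\ge2\text{ and } r_h=m_h-1. \tag{3}$$

*The schedule.* Set $t_h(h)=q_h-1$. Among the $m_h-1$ candidates $j>h$, let $r_h$ be *high*, with $t_h(j)=q_h+1$. The rest are *low*, with $t_h(j)=q_h$. If $r_h\ge1$, make $w_h$ high. If in addition $w_h=h+1$ and $r_h\le m_h-2$, make $h+2$ low.

The tallies sum to $n$, and $h$ is strictly last. By (3), $t_{h+1}(j)\ge q_{h+1}-1\ge q_h+1\ge t_h(j)$. So this is a schedule. Note that $w_h$ has the largest value of $t_h$, possibly tied with others.

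*The special voters.* We choose one special voter for each $h=2,\dots,k-1$.

Case (1): $\delta_h(w_h)\ge1$. Use one early voter from $h$ to $w_h$.

Case (2): $\delta_h(w_h)=0$. Then $t_{h+1}(w_h)=q_{h+1}-1=q_h+1=t_h(w_h)$. This forces $w_h=h+1$, $r_h\ge1$, and $q_{h+1}=q_h+2$. By (3), $r_h\le m_h-2$, so candidate $h+2$ exists and is low. Use one backward voter with home $h+2$ and depth $h$.

Each home has at most two special voters and at least $2k-4\ge2$ voters in total, so these choices can be arranged.

*The winners.* At length 1, $w_1$ is the only high candidate and wins. Now fix $h\ge2$. A backward voter with home $j$ has depth $j-2$, so part 3 of Lemma 1 applies only to homes $h+1$ and $h+2$. Home $h+1$ causes no transfer, since $h$ is already eliminated. Home $h+2$ has a backward voter only if $h$ is in Case (2).

In Case (1), the early voter puts $w_h$ strictly in the lead when $h$ is eliminated. No further transfers occur, so $w_h$ wins.

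In Case (2), the remaining tallies stay at $t_h$ until $h+2$ is eliminated. Candidate $w_h=h+1$ has more votes than $h+2$, so it is still present at that point. It then rises to $q_h+2$ votes, while everyone else has at most $q_h+1$. No further transfers occur, so $w_h$ wins.

Neither argument depends on how ties are broken. ∎

Full ballots force the untruncated count to keep every vote, and the schedule spreads those votes almost evenly. The intended winner only has to share the lead in round $h$. One altered ballot then decides the count at length $h$ and affects no other length. The 20-voter profile above is this construction for the sequence $2,3,4$.

### Restrictions on profiles

A profile of full rankings is *single-peaked* if the candidates can be placed on an axis so that every prefix of every ranking is an interval. It is *single-crossing* if the voters can be ordered so that, for all candidates $a$ and $c$, those preferring $a$ to $c$ form an interval. It is *1-Euclidean* if voters and candidates can be placed on the real line so that voters rank candidates by increasing distance. A 1-Euclidean profile has both of the other properties.

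A profile with partial ballots belongs to one of these classes if its ballots are prefixes of the rankings in a full profile of that class. We first show that about $\sqrt{2k}$ candidates must lose at every length.

**Theorem 3.** *A consequential-tie-free profile that is single-peaked or single-crossing has fewer than $k-\sqrt{2k}+\frac{11}2$ truncation winners, whether its ballots are full or partial.*

The next lemma lets us treat the two classes together. Here a *ranking* is the full ranking that completes a voter's ballot. For single-crossing profiles, part (a) is a form of the known connection with single-peakedness (see Elkind, Faliszewski, and Skowron 2014).

**Lemma 2.** *In a single-peaked or single-crossing profile, there is a set $Z$ of candidates with no first-place votes, and an axis ordering all other candidates, such that:*

*(a) the axis candidates in any prefix of a ranking form an interval;*

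*(b) if some ranking has axis candidates $a$ and $c$ in its top $h$, then every ranking whose first choice is strictly between them has $a$ or $c$ in its top $h$.*

*Proof.* For a single-peaked profile, take $Z=\emptyset$. Part (a) is the definition. In (b), at most $h-2$ candidates lie strictly between $a$ and $c$. An interval of size $h$ containing one of them must contain $a$ or $c$.

For a single-crossing profile, let $Z$ contain all candidates with no first-place votes. For each $c\notin Z$, pick a voter $v_c$ who ranks $c$ first, and order the axis as these voters are ordered. We use the following fact.

(∗) If voter $u$ lies weakly between $v$ and $v_c$, then every candidate that $u$ ranks above $c$ is also ranked above $c$ by $v$.

Indeed, if $v$ and $v_c$ both prefer $c$ to some candidate, then so does $u$.

For (a), take axis candidates $a<b<c$ and a voter $v$. The voter $v_b$ lies weakly between $v$ and one of $v_a,v_c$. By (∗), $v$ ranks $b$ above $a$ or above $c$. So a prefix containing $a$ and $c$ contains $b$.

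For (b), let $v$ have $a$ and $c$ in the top $h$, and let $u$ have a first choice strictly between them. Voters with a common first choice form an interval, so $u$ lies between $v_a$ and $v_c$. Thus $u$ lies weakly between $v$ and one of these two voters. By (∗), $u$ has the corresponding candidate in the top $h$. ∎

The idea behind Theorem 3 is that, when there are few losers, almost all eliminated candidates lie in one interval of the axis. This interval grows only in small steps, and the candidates whose elimination extends it can rarely win.

*Proof of Theorem 3.* Break ties in all counts by one fixed priority order. Let $d\ge1$ be the number of candidates who win at no length. Let $e_t$ be the candidate eliminated in round $t$ of the untruncated count, and let $E_t=\{e_1,\dots,e_t\}$. Let $\ell_t\le t$ be the greatest length of a ranking prefix contained in $E_t$, with $\ell_0=0$. Take $Z$ and the axis from the proof of Lemma 2. Every count eliminates all of $Z$ before any axis candidate.

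If $h>\ell_{t-1}$, truncation to length $h$ does not affect the first $t$ rounds. Hence members of $E_t$ can win only at lengths at most $\ell_{t-1}$. At most $\ell_{t-1}$ of them are winners, so

$$t\le\ell_{t-1}+d\qquad(1\le t\le k-1). \tag{4}$$

Call a round $t\le k-1$ a *jump* if $\ell_t>\ell_{t-1}\ge2d$.

*Step 1: the structure of a jump.* Let $t$ be a jump and let $c=e_t$. Choose a ranking $u$ whose top $\ell_{t-1}$ candidates lie in $E_{t-1}$. Let $G$ be the maximal axis interval within $E_{t-1}$ that contains $u$'s first choice. Since an axis candidate has been eliminated, $Z\subseteq E_{t-1}$. By (a), the chosen prefix of $u$ lies in $G\cup Z$. Members of $Z$ never win, so $|Z|\le d$. With (4), this gives

$$|E_{t-1}\setminus G|\le(t-1-\ell_{t-1})+|Z|\le2d-1. \tag{5}$$

Some prefix of length $\ell_t\ge2d+1$ lies in $E_t$ and contains $c$. By (5), it meets $G$. By (a) and the maximality of $G$, candidate $c$ is adjacent to $G$.

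Let $F$ be the set of axis candidates on the side of $c$ opposite to $G$. Call the jump *terminal* if $F\subseteq E_{t-1}$.

At most one jump is terminal. To see this, let $t$ be terminal and let $t'>t$ be a jump with interval $G'$. The chosen prefix of $u$ has at least $2d$ members, so by (5) for $t'$ it meets $G'$. Hence $G$ meets $G'$, and maximality gives $G\cup\{c\}\cup F\subseteq G'$. So $G'$ reaches an end of the axis. If $t'$ were also terminal, $E_{t'}$ would contain all $k$ candidates, which is impossible.

*Step 2: at a non-terminal jump, $c$ wins at no length $h\ge2d$.* We already know this for $h>\ell_{t-1}$. Suppose that $c$ wins at a length $h$ with $2d\le h\le\ell_{t-1}$.

Consider a round of either count in which $c$ remains, $Z$ is gone, and the eliminated part of $F$ is a set $X\subseteq E_{t-1}$. By (a), a ballot counts for $f\in F\setminus X$ exactly when it lists $f$ and everything above $f$ lies in $X\cup Z$. By (5), $f$ is then in position at most $2d\le h$. So the tallies on $F\setminus X$ depend only on $X$, and they are the same in both counts.

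Whenever a member of $F$ is eliminated, it is the lowest remaining member of $F$ by tally and priority. By induction, the length-$h$ count eliminates $F\cap E_{t-1}$ before the rest of $F$, in the same order as the untruncated count. The jump is not terminal and $c$ wins, so some member $f$ of $F$ is the next one eliminated. In the round when this happens, $f$ has the same tally as in round $t$ of the untruncated count.

Now take a ballot that counts for $c$ in that round. It has $c$ in its top $h$. If $G$ has a second neighbor $a$, then $a\notin E_{t-1}$, so $u$ has neither $a$ nor $c$ in its top $h$. By (b), our ballot does not rank $a$ above $c$. By (a), it ranks no axis candidate beyond $a$ above $c$ either. Whether or not $a$ exists, everything above $c$ therefore lies in

$$G\cup Z\cup(F\cap E_{t-1})\subseteq E_{t-1}.$$

So the ballot also counts for $c$ in round $t$ of the untruncated count.

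Compared with that round, then, $f$ has the same tally and $c$ has no more votes. That round eliminated $c$ ahead of $f$, so the length-$h$ count cannot eliminate $f$ ahead of $c$. This is a contradiction.

*Step 3: counting.* Let the jumps be $t_1<\dots<t_s$. Let $Q_i$ be the set of candidates eliminated at non-terminal jumps after $t_i$, so that $|Q_i|\ge\max(0,s-i-1)$. By Step 2, every member of $E_{t_i}\cup Q_i$ can win only at lengths at most $\ell_{t_i-1}$. Thus $t_i+|Q_i|\le\ell_{t_i-1}+d$. Since $\ell_{t_i}\le t_i$,

$$1\le\ell_{t_i}-\ell_{t_i-1}\le d-\max(0,s-i-1).$$

Read from last to first, the increases at jumps are at most $d,d,d-1,d-2,\dots$. Their total is at most $d+d(d+1)/2$.

If $\ell_t$ ever reaches $2d$, then by (4) its first such value is at most $3d-1$, and every later increase is a jump. In all cases,

$$\ell_{k-1}\le4d-1+d(d+1)/2.$$

Using (4) once more, $k\le\ell_{k-1}+d+1\le d(d+11)/2$. Hence $2k<(d+\frac{11}2)^2$, and the number of winners $k-d$ satisfies the stated bound. ∎

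This bound is tight up to an additive constant, even in the smallest of the three classes.

**Theorem 4.** *For every $k\ge4$, there is a consequential-tie-free 1-Euclidean profile with partial ballots that has more than $k-\sqrt{2k}-\frac12$ truncation winners.*

*Proof.* Let $g_i=i(i-1)/2$, and let $b\ge3$ be the least integer with $g_{b+1}\ge k$. Since $g_b\le k-1$, we have $b<\sqrt{2k}+\frac12$. We construct a profile with at least $k-b$ winners.

Number the candidates $1,\dots,k$ from left to right. For $i\in[b]$, *block $i$* consists of candidates $g_i+1,\dots,\min(g_{i+1},k)$. Its first member $R_i=g_i+1$ is its *gatekeeper*. Its other members $R_i+j$, where $1\le j\le i-1$, are *contenders*. Set

$$M=b(b+1),\qquad\beta_i=(2b+i)M,\qquad\gamma_i=(2b+1-2i)M.$$

Gatekeeper $R_i$ receives $\beta_i$ first-place votes, and contender $R_i+j$ receives $\beta_i+2j-1$. These totals include two kinds of ballots.

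- *Rightward ballots.* For each $i$, there are $\gamma_i$ ballots listing block $i$ in increasing order.
- *Leftward ballots for $R_i$*, where $2\le i\le b$. For each $a\in[i-1]$, there are two ballots $(g_i,g_i-1,\dots,a,R_i)$. These pairs have lengths $g_{i-1}+2,\dots,g_i+1$.

There are $b(b-1)$ leftward ballots in all, and $\beta_i-\gamma_i\ge2M$, so the totals are large enough to include them. Every other ballot lists a single candidate.

*The embedding.* Place the candidates of block $i$ at $10^i,10^i+1,\dots$, and write $z(c)$ for the position of $c$. A voter at $z(c)-\frac14$ ranks $c$ first. If $c=R_i$, that voter begins with all of block $i$ in increasing order.

A voter at $\frac12(z(a)+z(R_i))-\frac14$ lies between candidates $g_i$ and $R_i$. This voter prefers $a$ to $R_i$, and prefers $R_i$ to every candidate left of $a$. Their ranking therefore begins $(g_i,\dots,a,R_i)$. All voters are at odd multiples of $\frac14$, so none is equidistant from two candidates. The profile is 1-Euclidean.

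*Passing a block.* At length 1, candidate $k$ is the unique plurality winner. Fix $h\ge2$. Say that the count *reaches block $i$* if, at some point, the eliminated candidates are exactly those of the earlier blocks. At that point $R_i$ has $\beta_i+2u_i$ votes, where

$$u_i=\min\{i-1,\ \max\{0,\ h-g_{i-1}-1\}\}$$

counts the pairs of leftward ballots for $R_i$ that have length at most $h$. Every other remaining candidate has only their first-place votes.

Suppose the count reaches a block $i<b$ and that $h>g_i$. Then $u_i=i-1$, so $R_i$ is ahead of all its contenders, and they are eliminated from left to right. After this, $R_i$ has gained at most the $2i$ leftward ballots for $R_{i+1}$. Its tally is at most $\beta_i+4i-2<\beta_{i+1}$, so it is eliminated and the count reaches block $i+1$.

*Lengths $2\le h\le k-b$.* We have $k-b=g_{b-1}+(k-R_b)$. So each such length is uniquely $h=g_{i-1}+j$, where $3\le i\le b$ and $w=R_i+j$ is a contender of block $i$. The count reaches block $i$, and $u_i=j-1$.

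Contenders $R_i+1,\dots,R_i+j-1$ are eliminated with no transfers. Next comes $R_i$, which is one vote behind $w$. Its rightward ballots list $w$ in position $j+1\le h$. So $w$ now has more than $\beta_i+\gamma_i=(4b+1-i)M$ votes.

For any candidate in a block $i'$, first-place votes and leftward ballots together amount to less than $\beta_{i'}+2b+b(b-1)=\beta_{i'}+M$. While $w$ remains, the other candidates of block $i$ receive no rightward ballots. They stay below $\beta_i+M\le\beta_i+\gamma_i$. A candidate in a block $i'>i$ stays below

$$\beta_{i'}+M+\gamma_{i'}=(4b+2-i')M\le(4b+1-i)M.$$

So $w$ keeps a strict lead and wins under every tie-break.

*Lengths $h>k-b$.* The count reaches block $b$ with $u_b\ge k-R_b$, so $R_b$ is ahead of all its contenders. They hold only single-candidate ballots, and $R_b$ wins.

At every length the winner is independent of tie-breaking. The winners include $k-b-1$ distinct contenders and $R_b$. ∎

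### Restrictions on ties

We now return to unrestricted preferences and full ballots. TUK's lower bounds under the two stricter tie conditions are unaffected by the correction above. We recall the short argument.

**Proposition 1** (TUK, Theorems 6 and 7). *A profile with $k-1$ truncation winners has at least $(k^3-3k)/2$ voters if it is elimination-tie-free, and at least $(2k^3-5k^2+3k)/2$ if it is tie-free.*

*Proof.* In either case the $x_j$ in the proof of Theorem 1 are distinct, since tallies never change at length 1. So the second sum in (1) is at least $\binom{k-1}2$, and the sum in (2) is at least $\binom k2$. The first sum in (1) is at least $k-2$. In a tie-free profile it is at least $\binom{k-1}2$, since the $y_j$ are also distinct. Substituting into (2) gives both bounds. ∎

To match these bounds, we use schedules with nearly consecutive tallies. Given $n$ and $m$, let $a=\lfloor n/m-(m-1)/2\rfloor$. The integers $a,a+1,\dots,a+m-1$ sum to $n-r$ for some $0\le r<m$. Adding one to the largest $r$ of them gives the *$m$-staircase*. It has three properties:

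- its entries sum to $n$;
- consecutive entries differ by 1, except for at most one difference of 2;
- for $i=0,\dots,m-1$, entry $i$ differs from $n/m-(m-1)/2+i$ by less than 1.

**Theorem 5.** *Let $k\ge3$ and let $w_1,\dots,w_{k-1}$ be feasible. There is an elimination-tie-free profile of exactly $(k^3-3k)/2$ full ballots with untruncated elimination order $1,\dots,k$ and winner $w_h$ at each length $h$.*

*Proof.* Let $n=(k^3-3k)/2$, $x=\binom k2-1$, and $y=x+k$. Define the tallies as follows.

- Set $t_1(1)=x$. Assign $x+1,\dots,x+k-1$ to the other candidates, giving the largest value to $w_1$.
- Set $t_2(2)=y-1$, and $t_2(j)=y$ for $j\ge3$.
- For $h\ge3$, let $t_h(h)<\dots<t_h(k)$ be the $(k-h+1)$-staircase.

Each row sums to $n$, and $\delta_1(j)\ge0$. We have $t_3(j)=y+j$ for $j<k$ and $t_3(k)=y+k+1$, so $\delta_2(j)\ge j$.

For $3\le h\le k-1$, we have $k\ge4$ and $2\le m\le k-2$, where $m=k-h+1$. The staircase estimate gives

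$$\delta_h(j)>\frac n{m(m-1)}-\frac52\ \ge\ \frac{k^3-3k}{2(k-2)(k-3)}-\frac52\ \ge\ \frac k2.$$

The last step uses $k^3-3k=(k+5)(k-2)(k-3)+16k-30$. So $\delta_h(j)\ge3$, and we have a schedule.

For $j>h$, let $s_h(j)=t_h(j)$ if $h\ge3$, and let $s_2(j)=y+j-3$. Each $s_h$ is strictly increasing. Use the following special voters:

- $j-3$ early voters from 2 to each $j\ge3$;
- for each $h\ge2$ with $w_h<k$, a further $s_h(w_h+1)-s_h(w_h)+1\le3$ early voters from $h$ to $w_h$;
- $k-3$ backward voters of depth 2 with each home $j\ge4$.

The early voters respect the bounds $\delta_h(j)$. Home 2 has at most $\binom{k-2}2+2$ special voters, and each later home has at most $k$. Each of these homes has at least $\binom k2$ voters, which is enough.

At length 1, the tallies are distinct and $w_1$ wins. Fix $h\ge2$ and let $w=w_h$. By Lemma 1, the tallies after $h$ is eliminated are $s_h$, except that $w$ has $s_h(w+1)+1$ votes if $w<k$.

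Candidates $h+1,\dots,w-1$ are then strictly last in turn. They transfer nothing, since each one's predecessor is already gone. If $w=k$, we are done. Otherwise $w+1$ is strictly last, and its elimination gives $w$ another $k-3$ votes. Since

$$s_h(k)-s_h(w+1)\le k-w\le k-3,$$

candidate $w$ now leads strictly. Finally, $w+2,\dots,k$ are strictly last in turn, again with no transfers. ∎

With the number of voters required in the tie-free case, we can control every elimination at every length.

**Theorem 6.** *Let $k\ge3$. For each $h\in[k-1]$, let $\sigma_h$ be any ordering of the candidates that begins $1,\dots,h$. There is a tie-free profile of exactly $(2k^3-5k^2+3k)/2$ full ballots whose elimination order at each length $h$, with the winner listed last, is $\sigma_h$. In particular, every feasible winner sequence is realized by such a profile.*

*Proof.* Here $n=k(k-1)(2k-3)/2$. For $h<k$, let $t_h$ assign the $(k-h+1)$-staircase to candidates $h,\dots,k$, increasing along $\sigma_h$. Let $t_k(k)=n$.

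To see that this is a schedule, it suffices to show that the largest entry of the $m$-staircase is at most the smallest entry of the $(m-1)$-staircase. The $k$-staircase runs from $(k-1)(k-2)$ to $(k-1)^2$, and the $(k-1)$-staircase starts at $(k-1)^2$. For $2\le m\le k-1$, the smallest entry of the $(m-1)$-staircase exceeds the largest entry of the $m$-staircase by more than

$$\frac n{m(m-1)}-m-\frac12\ \ge\ \frac{k(2k-3)}{2(k-2)}-k+\frac12\ >\ 0.$$

Use no special voters. By Lemma 1, the length-$h$ count has tallies $t_1,\dots,t_h$ in its first $h$ rounds, and no transfers after that. So the tallies in every round are distinct, and the elimination order is $\sigma_h$. ∎

The condition on $\sigma_h$ is necessary, since the first $h$ eliminations agree with the untruncated count. Theorem 6 therefore characterizes, up to relabeling, the families of elimination orders that tie-free profiles can produce.

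## Discussion

Requiring voters to hold full rankings does not reduce the worst-case sensitivity of IRV to ballot length. The same winner sequences occur, and under each tie condition the smallest electorate with $k-1$ winners is unchanged. With partial ballots, one-dimensional preferences also help less than the earlier $\Omega(\sqrt k)$ construction might suggest, since all but about $\sqrt{2k}$ candidates can still win. These are worst-case statements, and the empirical studies cited above find far fewer winners in real elections.

Several questions remain. Theorem 3 covers full ballots, but the construction in Theorem 4 uses partial ones. How many winners are possible when ballots are both full and one-dimensional? With partial ballots, what is the exact maximum in each of the three classes, and do the classes differ? Finally, our voter counts are optimal for the sequence $2,3,\dots,k$, but other sequences can need fewer voters. It would be interesting to determine the minimum for each sequence.
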